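# Size Guarantees for Sparse Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasso and group-lasso penalties are applied to neural networks to make them both accurate and small. Their accuracy has been proved, but the known bounds on the size of deep regularized networks grow with the number of samples. We bound the exact number of active nodes in terms of a single ratio $T$ between the scale of the data and the tuning parameter. With $l$ hidden layers, every connection-sparse estimator has at most $l+CT^{2/3}$ active nodes, and every node-sparse estimator has at most $l+CT$. The constant is universal, and the data, widths, and input and output dimensions are arbitrary. For stationary points, the exponents are $1$ and $2$. All four exponents are sharp, and weight decay admits no such bound. In regression with subgaussian noise and moderate dimensions, the two estimators reach the prediction error $n^{-1/2}$, up to depth and logarithmic factors, with only $l+O(n^{1/6})$ and $l+O(n^{1/4})$ nodes.

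**Index Terms:** Sparsity, Regularization, Network Size, Stationary Points

## I. Introduction

Sparsity-inducing regularization makes two promises: the fitted network predicts well, and most of it is switched off. Taheri et al. (2021) and Lederer (2022) address the first promise with oracle inequalities. Lederer (2022) also explains that larger tuning parameters should leave fewer connections and nodes, but does not prove this. The second promise is not automatic. A small norm does not force any weight to vanish, and with correlated inputs, even the linear lasso can select as many variables as there are samples at a fixed tuning parameter.

Three lines of research bear on the question. The first consists of representer theorems. They show that about $n$ nodes suffice in shallow networks (Rosset et al., 2007; Parhi and Nowak, 2021) and that $n(n+1)$ nodes per layer suffice in deep networks with weight decay (Jacot et al., 2022). Networks of these sizes can interpolate the data, and the bounds do not improve with stronger regularization.

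The second shows that networks of small norm are *close* to sparse networks (Barron and Klusowski, 2018) or have layers of *nearly* rank one (Golowich et al., 2018; Jacot, 2023). Such results do not show that any fitted weight is zero.

The third concerns concave penalties. Chen et al. (2010) bound the support of $\ell_p$-regularized linear regression for $p<1$, and Pieper and Petrosyan (2022) and Nakhleh and Nowak (2025) study concave penalties for shallow networks. The paper of Chen et al. is the closest to ours. With one hidden layer, the connection-sparse problem is an $\ell_{1/2}$-problem, and their arguments yield our upper bounds for that case. Their second-order argument does not carry over to deep networks, because the kinks of later layers can protect a node against all small perturbations.

This paper proves the second promise for arbitrary depth. Let $l$ be the number of hidden layers, $\lambda$ the tuning parameter of the averaged least-squares objective, and let the data be normalized. We find that the total number of active hidden nodes is at most

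$$l+C\lambda^{-2/3}\qquad\text{and}\qquad l+C\lambda^{-1}$$

for the connection-sparse and the node-sparse estimator, respectively. Every nonconstant network needs $l$ nodes. The estimators therefore consist of one chain of nodes and a bounded number of further nodes, however large the architecture and the data set are. We also treat stationary points, prove lower bounds, and show that subgaussian noise activates few additional nodes.

The main idea is to compare the estimator with a copy in which small nodes are randomly deleted or doubled, in all layers at once. The savings in the penalty add up linearly over the nodes, while the errors add up only in quadrature, even across nonlinear layers.

*Outline of the paper.* Section II introduces the estimators. Section III states the size guarantees and their sharpness. Section IV considers stochastic training. Section V summarizes the results and their limitations. The proofs are in the Appendix.

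## II. Connection- and Node-Sparse Estimators

The data $(y_1,x_1),\dots,(y_n,x_n)\in\mathbb R^m\times\mathbb R^d$ are arbitrary unless stated otherwise. We identify functions with their values at the samples and write $\langle w,w'\rangle_n:=\sum_i w_i^\top w_i'/n$ and $\|w\|_n^2:=\langle w,w\rangle_n$. The scale of the inputs is

$$v:=\max_{k\le d}\sqrt{\frac1n\sum_{i=1}^n (x_i)_k^2}\,,$$

which we assume to be positive.

A network with $l\ge1$ hidden layers of widths $p^1,\dots,p^l$ is defined by

$$h^0:=x,\qquad z^{j}:=\Theta^{j-1}h^{j-1}+b^{j-1},\qquad h^j:=f[z^j],\qquad g_\Theta[x]:=z^{l+1}.$$

The activation $f$ acts coordinatewise and is $1$-Lipschitz and nonnegative homogeneous. Examples are ReLU and leaky ReLU. The biases $b^j$ are either all zero, as in Lederer (2022), or all free and unpenalized. The symbol $\Theta$ collects all parameters.

For $q\in\{1,2\}$, let $\|A\|_{q,1}:=\sum_k\|A_{\bullet k}\|_q$ be the sum of the $\ell_q$-norms of the columns of $A$. The case $q=1$ is *connection sparsity*, and the case $q=2$ is *node sparsity*. For $\lambda>0$, we study

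$$J[\Theta]:=\|y-g_\Theta\|_n^2+\lambda\,\Omega[\Theta],\qquad \Omega[\Theta]:=\prod_{j=0}^l\|\Theta^j\|_{q,1}.\tag{1}$$

This objective covers the usual formulations. The estimators of Lederer (2022), with tuning parameter $r=n\lambda$ and the largest admissible parameter sets, minimize

$$\|y-g_\Theta\|_n^2+\lambda\|\Theta^l\|_{q,1}\quad\text{subject to}\quad\max_{j<l}\|\Theta^j\|_{q,1}\le1 .\tag{2}$$

Rescaling the layers (Neyshabur et al., 2015) shows that global minimizers of (2) minimize (1), and that local minimizers with $\Omega>0$ are local minimizers of (1). The additive penalty $\lambda_0\sum_j\|\Theta^j\|_{q,1}$ reduces in the same way to $\lambda_0(l+1)\Omega^{1/(l+1)}$. By concavity, each of its global minimizers $\widehat\Theta$ with $\Omega[\widehat\Theta]>0$ minimizes (1) for $\lambda=\lambda_0\Omega[\widehat\Theta]^{-l/(l+1)}$.

A hidden node is *active* if one of its outgoing weights is nonzero. We denote the number of active hidden nodes in the entire network by $N[\Theta]$. If $\Omega[\Theta]=0$, the network is constant, and we set $N[\Theta]:=0$.

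A parameter is *stationary* if zero belongs to the Clarke subdifferential of $J$. This includes all local minimizers. Our bounds depend on

$$T:=T[\Theta]:=\frac{v\sqrt{J[\Theta]}}{\lambda}.$$

Every stationary point satisfies $J[\Theta]\le\|y\|_n^2$ by Lemma 1 below. Hence $T\le v\|y\|_n/\lambda$, which can be computed before training. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

## III. Size Guarantees

We begin with a guarantee that does not require global optimization.

**Theorem 1 (Stationary Points).** *Every stationary point of (1) with $\Omega[\Theta]>0$ satisfies*

$$N[\Theta]\le l-1+(2T)^q .$$

*If $q=1$, the matrices $\Theta^1,\dots,\Theta^{l-1}$ together have at most $l-1+4T$ nonzero entries. Moreover, if $\phi$ is the largest eigenvalue of $\sum_i x_ix_i^\top/n$, then $\Theta^0$ has at most $4T^2\phi/v^2$ nonzero entries for $q=1$, and at most that many nonzero columns for $q=2$.*

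The input layer behaves like a linear lasso, and its bound involves an eigenvalue of the design. The hidden layers need no such quantity. Their gradients are controlled by the penalties on the neighboring layers, so that only few gradients can be large enough to keep a weight away from zero.

Global minimizers are polynomially smaller. Set

$$\gamma:=\frac{2q}{q+2}=\begin{cases}2/3&\text{for connection sparsity,}\\ 1&\text{for node sparsity.}\end{cases}$$

**Theorem 2 (Global Minimizers).** *Every global minimizer $\widehat\Theta$ of (1) satisfies*

$$N[\widehat\Theta]\le l+C\,T^{\gamma}.$$

This is our main result. It has three direct consequences.

First, the optimal functions stop changing once all widths exceed $1+C(v\|y\|_n/\lambda)^\gamma$. For normalized data and $\lambda\ge n^{-1/2}$, the estimators have at most $l+Cn^{1/3}$ and $l+Cn^{1/2}$ nodes, in any dimension.

Second, all but $CT^\gamma$ layers have at most one active node. In ReLU networks without biases, a run of such layers can be merged into one. Both penalties thus also induce layer sparsity in the sense of Hebiri and Lederer (2020).

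Third, accuracy and size can be traded against each other through the tuning parameter alone.

**Corollary 1 (Accuracy Versus Size).** *Assume that $y_i=g_{\Theta^*}[x_i]$ for all $i$ and that $\Omega[\Theta^*]\le R_*$. If $\lambda=\varepsilon^2/R_*$, every global minimizer satisfies*

$$\|g_{\widehat\Theta}-g_{\Theta^*}\|_n\le\varepsilon\qquad\text{and}\qquad N[\widehat\Theta]\le l+C(vR_*/\varepsilon)^\gamma .$$

Indeed, $J[\widehat\Theta]\le J[\Theta^*]\le\varepsilon^2$. We show next that none of the exponents for the number of nodes can be lowered.

**Theorem 3 (Sharpness).** *Consider ReLU activation, $m=1$, and an integer $M\ge2$.*

*(a) For $q\in\{1,2\}$ and every $l$, there are data, a tuning parameter, and a stationary bias-free network with $T\le M^{1/q}$ and $N=l-1+M$.*

*(b) For $q=1$, every $l$, and all widths with $p^1\ge M$, there are data and a tuning parameter such that every global minimizer has $T\le CM^{3/2}$ and $N\ge l-1+M/2$.*

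*(c) For $q=2$, $l=1$, and $p^1\ge M$, there are data and a tuning parameter such that every global minimizer has $T\le CM(\log M)^{7/4}$ and $N\ge M/2$.*

*(d) Replace the norms in (1) by Frobenius norms, and take $l=1$, no biases, $n\ge3$, and $p^1>n$. There are data with $d=2$ and a tuning parameter such that every global minimizer has $T\le2$ and $N\ge n/4$.*

The proofs of (b) and (c) show more. Under Gaussian inputs, there are targets for which no network of the stated depth, whatever its norm, reaches accuracy $\varepsilon$ with substantially fewer nodes than in Corollary 1. In this worst-case sense, the estimators find the smallest possible networks, up to a constant for $q=1$ and a logarithmic factor for $q=2$.

Theorem 2 and part (c) also show that connection sparsity has a better worst-case guarantee on the number of *nodes* than node sparsity. Part (d) concerns weight decay. Weight decay admits norm-based prediction bounds much like the sparse penalties, but it admits no size guarantee in terms of $T$.

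We now turn to the statistical model $y_i=g_*[x_i]+u_i$ with fixed inputs and the prediction error $\operatorname{err}[\Theta]:=\|g_\Theta-g_*\|_n^2$. Theorem 2 treats the noise as adversarial, because $J$ contains the noise variance. The next result replaces $J$ by the much smaller quantity

$$B:=\inf_\Theta\bigl\{\operatorname{err}[\Theta]+\lambda\Omega[\Theta]\bigr\}+\frac{\lambda^2(d+m)^{1+q/2}}{v^2}.$$

**Theorem 4 (Subgaussian Noise).** *Assume that the $nm$ entries of the noise are independent and satisfy $Ee^{t(u_i)_a}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$. There is a universal constant $C_0$ such that if*

$$\lambda\ge C_0\,\sigma v\sqrt{\frac{l\log[2dlmn]}{n}},\tag{3}$$

*then, with probability at least $1-1/n$, every global minimizer satisfies*

$$\operatorname{err}[\widehat\Theta]\le CB\qquad\text{and}\qquad N[\widehat\Theta]\le l+C\bigl(v\sqrt B/\lambda\bigr)^\gamma .$$

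Condition (3) does not involve the widths. Up to the constant, it is met by the tuning parameters suggested by Proposition 2 of Lederer (2022). In the following parametric setting, we have $B\le2\lambda$.

**Corollary 2 (Parametric Rates).** *Assume in addition that $g_*=g_{\Theta^*}$ with $\Omega[\Theta^*]\le1$, that $\sigma=v=1$, that (3) is an equality, and that $(d+m)^{1+q/2}\le1/\lambda$. Then, with probability at least $1-1/n$,*

$$\operatorname{err}[\widehat\Theta]\le C\sqrt{\frac{l\log[2dlmn]}{n}}\qquad\text{and}\qquad N[\widehat\Theta]\le l+\begin{cases}Cn^{1/6}&\text{if }q=1,\\ Cn^{1/4}&\text{if }q=2.\end{cases}$$

The true network may have arbitrarily many nodes, and no eigenvalue or identifiability condition is needed.

## IV. Outlook: Training

The mechanism behind Theorem 1 also acts during training. Consider a bias-free network with any coordinatewise $1$-Lipschitz activation that vanishes at zero. In step $t$ of proximal stochastic gradient descent, each weight matrix takes a backpropagation step of length $\eta_t>0$ for the average squared loss on a minibatch. It is then soft-thresholded at $\eta_t\lambda_0$ and projected onto an $\ell_1$-ball. The radius is $1$ for the inner layers and $R$ for the outer layer, and the iterations start in these balls.

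**Proposition 1 (Sparse Iterates).** *If $\|x_i\|_\infty\le1$ and $\|y_i\|_\infty\le R$ for all $i$, then, for all $j\in\{1,\dots,l-1\}$ and $\tau\ge1$,*

$$\frac{\sum_{t<\tau}\eta_t\,\|\Theta^j_{t+1}\|_0}{\sum_{t<\tau}\eta_t}\le\frac{4R^2}{\lambda_0}+\frac1{\lambda_0\sum_{t<\tau}\eta_t},$$

*where $\|\cdot\|_0$ counts the nonzero entries.*

The iterates are thus sparse on average, for all widths and minibatches, and whether or not they converge. It would be interesting to know whether training reaches the smaller sizes of Theorem 2 as well.

## V. Discussion

We have shown that the sparse estimators of Lederer (2022) produce small networks without any pruning after training. Table I collects the worst-case sizes.

| Penalty | Stationary points | Global minimizers |
|---|---|---|
| Connection sparsity | $T$ | $T^{2/3}$ |
| Node sparsity | $T^2$ | $T$ (up to logarithms) |
| Weight decay | unbounded | unbounded |

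*Table I. Worst-case order of $N-l$ over all data sets and architectures.*

Our theory has several limitations. Theorems 1, 2, and 4 need homogeneous activations, and we have not optimized the constants. For local minimizers, we only know that the worst case lies between the two columns of Table I. We do not know whether global minimizers have fewer hidden *connections* than Theorem 1 guarantees. The lower bound for node-sparse global minimizers is proved for one hidden layer. Finally, we do not know whether the dimension term in $B$ is necessary.

## Appendix

We first derive propagation bounds and a pruning bound, and then prove the results of the main text.

### A. Balance and Propagation

Let $R:=\Omega[\Theta]>0$. Multiplying the layers by positive numbers with product one, and adjusting the biases, is a linear change of variables that preserves $J$ and all zero patterns. We can therefore assume that $\Theta$ is *normalized*:

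$$\Theta^j=W^j\ \ (j<l),\qquad\Theta^l=RW^l,\qquad\|W^j\|_{q,1}=1\ \ (j\le l).$$

The *mass* of node $k$ in layer $j$ is $\mu^j_k:=\|W^j_{\bullet k}\|_q$. The masses in each layer sum to one. Fix a heaviest node in each hidden layer, call these nodes the *spine*, and denote their masses by $\theta_1,\dots,\theta_l$. The total mass of the other hidden nodes is

$$\mathcal E:=\sum_{j=1}^l(1-\theta_j).$$

Products over $\iota$ run over subsets of $\{1,\dots,l\}$, and $q'$ is the conjugate exponent of $q$.

Set $F^j_{ak}:=|W^j_{ak}|^q/(\mu^j_k)^{q-1}$, with $F^j_{ak}:=0$ for zero columns. The column sums of $F^j$ are the masses $\mu_k^j$. We call $\Theta$ *balanced* if the row sums are masses as well:

$$\sum_k F^{j-1}_{ak}=\mu^j_a\qquad\text{for all }j\in\{1,\dots,l\}\text{ and all }a.\tag{4}$$

This is the analog of the familiar balance of weight decay (see Parhi and Nowak, 2023). By Hölder's inequality, (4) implies

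$$\sum_k|W^{j-1}_{ak}|\le(\mu^j_a)^{1/q}.\tag{5}$$

Let $P$ be the identity if there are no biases, and let $P$ subtract the sample mean otherwise. In both cases, $\|Pf[z]\|_n\le\|Pz\|_n$. Induction with (5) gives the *forward bound* for balanced networks:

$$\|Ph^j_k\|_n\le v\Bigl(\mu^j_k\prod_{\iota<j}\theta_\iota\Bigr)^{1/q}\qquad(1\le j\le l).\tag{6}$$

**Lemma 1 (Stationarity).** *Let $\Theta$ be normalized and stationary. Then $\Theta$ is balanced, and $J[\Theta]=\|y\|_n^2-\|g_\Theta\|_n^2$. Moreover, there are vectors $\delta^j_k\in\mathbb R^n$ such that the matrices with entries*

$$G^j_{ak}:=\langle\delta^{j+1}_a,h^j_k\rangle_n=\langle\delta^{j+1}_a,Ph^j_k\rangle_n$$

*satisfy $G^j\in\lambda R\,\partial\|W^j\|_{q,1}$ for $0\le j\le l$, and such that, for $1\le j\le l$,*

$$\bigl\|(\|\delta^{j+1}_a\|_n)_a\bigr\|_{q'}\le2R\sqrt J\prod_{\iota>j}\theta_\iota^{1/q},\qquad\|\delta^j_k\|_n\le2R\sqrt J\,\mu^j_k\prod_{\iota>j}\theta_\iota^{1/q}.\tag{7}$$

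(At a stationary point with $\Omega=0$, the network is the constant $y-Py$, so that $J\le\|y\|_n^2$ as well.)

*Proof.* A backpropagation sequence is defined samplewise by

$$\delta^{l+1}:=2R(y-g_\Theta),\qquad\delta^j_k:=s^j_k\sum_aW^j_{ak}\delta^{j+1}_a,$$

with slopes $s^j_k\in\partial f[z^j_k]\subset[-1,1]$. By the sum, product, and chain rules of Clarke (1983), stationarity yields a convex combination of such sequences with $G^j\in\lambda R\,\partial\|W^j\|_{q,1}$ for all $j$. If there are biases, each $\delta^j_k$ of this combination has sample mean zero, which allows us to insert $P$.

For a single sequence, let $\beta_j:=\|(\|\delta_k^j\|_n)_k\|_{q'}$. Then $\beta_{l+1}\le2R\|y-g_\Theta\|_n\le2R\sqrt J$. Hölder's inequality gives $\|\delta^j_k\|_n\le\mu^j_k\beta_{j+1}$, and so

$$\beta_j\le\|\mu^j\|_{q'}\,\beta_{j+1}\le\theta_j^{1/q}\beta_{j+1}.$$

This proves (7) for single sequences, and the bounds pass to convex combinations.

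The subgradient condition implies $W^j_{ak}G^j_{ak}=\lambda RF^j_{ak}$. Homogeneity gives $s^j_kz^j_k=h^j_k$, and therefore

$$\langle\delta^j_k,z^j_k\rangle_n=\sum_aW^j_{ak}G^j_{ak}=\lambda R\mu^j_k .$$

Expanding $z^j_k$ shows that the left-hand side also equals $\sum_aW^{j-1}_{ka}G^{j-1}_{ka}=\lambda R\sum_aF^{j-1}_{ka}$. This proves (4). Finally, summing $W^l_{ak}G^l_{ak}$ over all entries gives $\lambda R=2\langle y-g_\Theta,g_\Theta\rangle_n$, which yields the formula for $J$. ∎

### B. Pruning Bound

Call a hidden node *light* if it is active, is not on the spine, and has mass at most $1/4$. For a set $S$ of light nodes, write $S_j$ for its part in layer $j$ and $\mu[S]$ for its total mass. The next proof uses the multipliers of dropout (Srivastava et al., 2014) in the spirit of Maurey's sampling argument (Pisier, 1981).

**Lemma 2 (Pruning).** *Let $\Theta$ be normalized and balanced, and let $S$ be a nonempty set of light nodes. There is a parameter $\Theta'$, all of whose active nodes are active in $\Theta$, such that*

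$$\Omega[\Theta']\le Re^{-\mu[S]/10}\qquad\text{and}\qquad\|g_{\Theta'}-g_\Theta\|_n^2\le33R^2v^2e^{-\mathcal E/2}\sum_{(j,k)\in S}(\mu^j_k)^{2+2/q}.$$

*Proof.* For the nodes in $S$, let $\xi^j_k$ be independent and uniform on $\{0,2\}$. Set $\xi^j_k:=1$ for all other nodes, including inputs and outputs. Define $\tilde z^1:=z^1$, $\tilde h^j:=f[\tilde z^j]$, and

$$\tilde z^{j+1}:=\Theta^j\tilde h^j+b^j+\sum_{k\in S_j}(\xi^j_k-1)\,\Theta^j_{\bullet k}\,P\tilde h^j_k .\tag{8}$$

Thus each node is multiplied by $\xi^j_k$, and a constant is absorbed in the next bias if there are biases. With $\eta^j_k:=(\xi^j_k)^{q/(q+1)}$, homogeneity gives $\xi f[z]=\eta f[\eta^{1/q}z]$. Hence $\tilde z^{l+1}=g_{\Theta'}$ for a parameter $\Theta'$ in which $W^j$ is replaced by

$$\widetilde W^j_{ak}:=(\eta^{j+1}_a)^{1/q}\,W^j_{ak}\,\eta^j_k .$$

*The penalty.* On $S$, we have $E\eta^j_k=2^{-1/(q+1)}\le4/5$. Independence and Jensen's inequality give

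$$E\|\widetilde W^j\|_{q,1}\le\sum_k(E\eta^j_k)\Bigl(\sum_a(E\eta_a^{j+1})|W^j_{ak}|^q\Bigr)^{1/q}\le1-\frac{\mu[S_j]}5 .$$

On the other hand, $t^{1/q}\ge t/\mu^{q-1}$ for $0\le t\le\mu^q$. By (4), every realization therefore satisfies

$$\|\widetilde W^j\|_{q,1}\ge\sum_{k\notin S_j}\ \sum_{a\notin S_{j+1}}F^j_{ak}\ge1-\mu[S_j]-\mu[S_{j+1}].$$

The variable $X:=\sum_{j=0}^l(\|\widetilde W^j\|_{q,1}-1)$ thus satisfies $EX\le-\mu[S]/5$ and $X\ge-2\mu[S]$. Markov's inequality for $X+2\mu[S]$ shows that $X\le-\mu[S]/10$ with probability at least $1/19$. Since $\Omega[\Theta']\le Re^X$, the first claim holds on this event.

*The activations.* Let $A_j:=\max_kE\|\xi^j_kP\tilde h^j_k\|_n^2$, where $\tilde h^0:=x$, so that $A_0\le v^2$. For $1\le j\le l$, we have

$$P\tilde z^j_a=\sum_kW^{j-1}_{ak}\,\xi^{j-1}_kP\tilde h^{j-1}_k .$$

Minkowski's inequality and (5) then yield

$$E\|P\tilde h^j_a\|_n^2\le(\mu^j_a)^{2/q}A_{j-1}.\tag{9}$$

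The multipliers $\xi^j$ are independent of $\tilde h^j$. Nodes outside $S$ satisfy $(\mu_a^j)^{2/q}\le\theta_j^{1/2}$. Nodes in $S$ satisfy $E(\xi_a^j)^2=2$ and, being light, $2(\mu_a^j)^{2/q}\le2\mu_a^j\le(\mu_a^j)^{1/2}\le\theta_j^{1/2}$. Hence

$$A_j\le v^2\prod_{\iota\le j}\theta_\iota^{1/2}.$$

*The error.* Let $e_j:=E\|\tilde z^j-z^j\|_n^2$, so that $e_1=0$. Given the multipliers of the earlier layers, the variables $\xi^j_k-1$ in (8) are independent random signs. All cross terms therefore vanish. Moreover, $\|W^j_{\bullet k}\|_2\le\mu^j_k$, and the squared operator norm of $W^j$ is at most $\sum_k(\mu^j_k)^2\le\theta_j$. With (9), we find

$$e_{j+1}\le\theta_je_j+A_{j-1}\sum_{k\in S_j}(\mu^j_k)^{2+2/q}$$

for $j<l$. For $j=l$, the right-hand side is multiplied by $R^2$. Iterating gives

$$E\|g_{\Theta'}-g_\Theta\|_n^2\le R^2v^2\sum_{(j,k)\in S}(\mu^j_k)^{2+2/q}\prod_{\iota\ne j}\theta_\iota^{1/2}\le R^2v^2e^{(1-\mathcal E)/2}\sum_{(j,k)\in S}(\mu^j_k)^{2+2/q}.$$

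The squared error exceeds $20$ times this bound with probability at most $1/20<1/19$. Since $20\sqrt e\le33$, some realization satisfies both claims. ∎

We now turn this approximation result into an exact count. Let $\mu_{\min}$ be the smallest mass of an active hidden node.

**Proposition 2 (Incompressible Networks Are Small).** *Let $\Theta$ be normalized and balanced, and let $U>0$. Assume that*

$$\Omega[\Theta']\le(1-s)R\quad\Longrightarrow\quad\|g_{\Theta'}-g_\Theta\|_n\ge\frac{Rvs}{U}\tag{10}$$

*for all $s\in[\mu_{\min}/11,1]$ and all $\Theta'$ whose active nodes are active in $\Theta$. Then $N[\Theta]\le l+CU^\gamma$.*

*Proof.* The constant network $g_\Theta-Pg_\Theta$ has penalty zero. By (6), its distance from $g_\Theta$ is

$$\|Pg_\Theta\|_n\le R\sum_k\mu_k^l\|Ph^l_k\|_n\le Rv\prod_\iota\theta_\iota^{1/q}\le Rve^{-\mathcal E/2}.$$

Thus (10) with $s=1$ gives $U\ge1$ and $\mathcal E\le2\log U$.

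Now let $S$ be a nonempty set of light nodes, and set $s:=\min\{1,\mu[S]\}/11$. Then $e^{-\mu[S]/10}\le1-s$, so that Lemma 2 and (10) yield

$$\min\{1,\mu[S]\}^2\le A\sum_{(j,k)\in S}(\mu^j_k)^{2+2/q},\qquad A:=4000\,U^2e^{-\mathcal E/2}.\tag{11}$$

Define $t_0$ by $2At_0^{1+2/q}=1$, that is, $1/t_0=(2A)^{\gamma/2}$. For $t\in\{1/4,1/8,\dots\}$ with $t<t_0$, let $K_t$ be the number of light nodes with mass in $(t/2,t]$.

If $K_t\ge2/t$, applying (11) to $2/t$ of these nodes would give $1\le2At^{1+2/q}<1$. Hence $K_t<2/t$. Applying (11) to all of them then gives $(K_tt/2)^2\le AK_tt^{2+2/q}$, that is, $K_t\le4At^{2/q}$. Summing the geometric series, we obtain

$$\sum_{t<t_0}K_t\le8At_0^{2/q}=\frac4{t_0}.$$

Every other active node off the spine has mass larger than $\min\{1/4,t_0/2\}$, and these masses sum to at most $\mathcal E$. Therefore,

$$N[\Theta]-l\le4\mathcal E+\frac{4+2\mathcal E}{t_0}\le8\log U+C(4+2\mathcal E)e^{-\mathcal E/6}U^\gamma\le CU^\gamma .\qquad∎$$

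### C. Proof of Theorem 1

If node $k$ of hidden layer $j$ is active, the subgradient condition in Lemma 1 gives $\|G^j_{\bullet k}\|_{q'}=\lambda R$. The Cauchy–Schwarz inequality, (6), and the first part of (7) then imply

$$\mu^j_k\prod_{\iota\ne j}\theta_\iota\ge(2T)^{-q}.\tag{12}$$

Draw a random path by choosing one node in each hidden layer, independently and according to the masses. The left-hand side of (12) is the probability of the path that uses node $k$ in layer $j$ and the spine elsewhere. The active nodes generate $N-l+1$ distinct paths of this form. Their probabilities sum to at most one, which proves the first claim.

Now let $q=1$ and $W^j_{ak}\neq0$ with $1\le j<l$. Then $|G^j_{ak}|=\lambda R$, and (6) and the second part of (7) give

$$\mu^j_k\,\mu^{j+1}_a\prod_{\iota\ne j,j+1}\theta_\iota\ge\frac1{2T}.$$

This is the probability of the path that uses the given connection and the spine elsewhere. At most $2T$ paths are this likely. The spine arises in this way from at most $l-1$ connections, and every other path from at most two. This proves the second claim.

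Finally, row $a$ of $G^0$ has Euclidean norm at most $\sqrt\phi\,\|\delta^1_a\|_n$. By (7), the squared Frobenius norm of $G^0$ is at most $4\phi R^2J$. Each nonzero entry of $W^0$ for $q=1$, and each nonzero column for $q=2$, contributes $\lambda^2R^2$ to it. This proves the third claim. ∎

### D. Proof of Theorem 2

We can assume that $R:=\Omega[\widehat\Theta]>0$ and that $\widehat\Theta$ is normalized. It is balanced by Lemma 1. Let $\varrho:=\|y-g_{\widehat\Theta}\|_n$. If $\Omega[\Theta']\le(1-s)R$ with $s\in[0,1]$, optimality gives $\|y-g_{\Theta'}\|_n^2\ge\varrho^2+\lambda Rs$. Hence

$$\|g_{\Theta'}-g_{\widehat\Theta}\|_n\ge\sqrt{\varrho^2+\lambda Rs}-\varrho\ge\frac{\lambda Rs}{2\sqrt{\varrho^2+\lambda R}}=\frac{Rvs}{2T}.$$

Proposition 2 applies with $U=2T$. ∎

### E. Proof of Theorem 3

*Part (a).* Take $n=d=1$, $x_1=y_1=1$, the widths $M,1,\dots,1$, and $\lambda=M^{-1/q}$. Let all entries of $W^0$ equal $M^{-1/q}$, all entries of $W^1$ equal $1/M$, and all later $W^j$ equal $1$. With $R=M^{1/q}/2$, the output is $1/2$. Near this point, $J$ is smooth, and differentiation gives $\nabla g_\Theta[1]=M^{-1/q}\nabla\Omega$. Hence $\nabla J=0$. Since $J=3/4$, we have $T\le M^{1/q}$.

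*Parts (b) and (c).* We use the standard correspondence between networks under Gaussian inputs and tensors (see Ge et al., 2018). Let $x\sim\mathcal N[0,I_d]$. The Hermite component of degree $2\nu$ of a square-integrable function $g$ corresponds linearly and isometrically to a symmetric tensor of order $2\nu$. We view this tensor as a $d^\nu\times d^\nu$ matrix $H[g]$, so that $Eg[x]^2\ge\|H[g]\|_{\mathrm F}^2$.

A ridge function $\psi[w^\top x]$ with $\|w\|_2=1$ has the matrix $\hat\psi_{2\nu}\,w^{\otimes\nu}(w^{\otimes\nu})^\top$, where $\hat\psi_{2\nu}$ is the coefficient of $\psi$ in the orthonormal Hermite basis. For ReLU,

$$\hat f_{2\nu}^{\,2}=\frac{((2\nu-3)!!)^2}{2\pi(2\nu)!}\ge c\,\nu^{-5/2}.$$

Take unit vectors $w_1,\dots,w_M$ with $|w_a^\top w_k|^\nu\le1/(2M)$ for $a\ne k$, and set $g_*[x]:=\sum_af[w_a^\top x]$. By Gershgorin's theorem, the Gram matrix of the vectors $w_a^{\otimes\nu}$ has eigenvalues at least $1/2$. Thus $H[g_*]$ has $M$ singular values of size at least $|\hat f_{2\nu}|/2$. The Eckart–Young theorem gives

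$$\operatorname{rank}H[g]\le M/2\quad\Longrightarrow\quad E(g[x]-g_*[x])^2\ge2\varepsilon^2,\qquad\varepsilon^2:=\hat f_{2\nu}^{\,2}M/16 .\tag{13}$$

For (b), let $d=M$, $\nu=1$, and let the $w_a$ be the standard basis. Since $g_*\ge0$, it can be represented at every depth with $\Omega\le R_*:=M^2$, and so $R_*/\varepsilon\le CM^{3/2}$. A network with $K$ active nodes in its first hidden layer depends only on the projection of $x$ onto a subspace of dimension at most $K$. Its matrix $H[g]=E[g[x](xx^\top-I_d)]/\sqrt2$ therefore has rank at most $K$.

For (c), let $\nu=\lceil\log_2[2M]\rceil$ and $d=\lceil C\log M\rceil$. Hoeffding's inequality for random sign vectors provides unit vectors with $|w_a^\top w_k|\le1/2$. The matrix with these rows has $\|\cdot\|_{2,1}$-norm at most $\sqrt{dM}$. Hence $g_*$ can be represented with $\Omega\le R_*:=M\sqrt{dM}$, and $R_*/\varepsilon\le CM(\log M)^{7/4}$. A network with one hidden layer and $K$ active nodes is a constant plus $K$ ridge functions, so that again $\operatorname{rank}H[g]\le K$.

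In both cases, draw $x_1,\dots,x_n$ independently, and set $y_i:=g_*[x_i]$ and $\lambda:=\varepsilon^2/R_*$. Every global minimizer has $J\le\varepsilon^2$ and therefore $\Omega\le R_*$. The function $\Delta:=g_{\widehat\Theta}-g_*$ is thus $2R_*$-Lipschitz with $\|\Delta\|_n\le\varepsilon$. Almost surely for large $n$, this implies $|\Delta[0]|\le\varepsilon+4R_*\sqrt d$.

The $2R_*$-Lipschitz functions with this bound at zero form a compact set under locally uniform convergence and have a square-integrable envelope. Their squares thus satisfy a uniform law of large numbers. For large $n$, there is consequently a sample with $v\le2$ for which all minimizers satisfy $E\Delta[x]^2<2\varepsilon^2$. By (13), these minimizers are nonconstant and have more than $M/2$ active nodes in the first hidden layer, while $T\le2R_*/\varepsilon$.

*Part (d).* Let the $x_i$ be the vertices of a regular $n$-gon on the unit circle, and let $y_i=1$ and $\lambda=1/2$. Then $T\le2$ at every global minimizer. By the Cauchy–Schwarz inequality and Carathéodory's theorem, the fitted vectors with $\Omega\le R$ form $R$ times the absolutely convex hull of $\{(f[w^\top x_i])_i:\|w\|_2=1\}$. The problem is therefore strictly convex in the fitted vector and invariant under cyclic shifts. All optimal fitted values thus equal one number $\alpha$.

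The average of $\langle y,f[w^\top x]\rangle_n$ over unit vectors $w$ is $1/\pi>\lambda/2$. A small multiple of one node hence improves on the zero network, and so $\alpha\ne0$. A network with $N$ active nodes is linear on each of at most $2N$ closed sectors that cover the plane. A linear function takes the value $\alpha$ at no more than two points of the circle. Hence $n\le4N$. ∎

### F. Proof of Theorem 4

The idea is that a small network correlates little with the noise, and that a network that correlates little with the noise must be small. Fix a deterministic $\Theta_\circ$ with $\operatorname{err}[\Theta_\circ]+\lambda\Omega[\Theta_\circ]\le B$, and write $g_\circ:=g_{\Theta_\circ}$.

*Step 1: covering.* For an integer $\kappa\le16nm$, let $\mathcal G_\kappa$ be the set of all $Pg_\Theta$ for networks with hidden widths $\kappa$ and $\max_j\|\Theta^j\|_{2,1}\le1$. Every network with $\Omega\le R$ and at most $\kappa$ active nodes per layer satisfies $Pg_\Theta\in R\,\mathcal G_\kappa$.

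For networks in $\mathcal G_\kappa$, all rows have $\ell_1$-norm at most one, so that $\|Pz^j_k\|_n\le v$. We can write

$$Ph^j=Pf[\Theta^{j-1}Ph^{j-1}+o^j]$$

with offsets $o^j$, which vanish if there are no biases. Since $f$ is linear on both half-lines, clipping the offsets to $[-\sqrt nv,\sqrt nv]$ does not change $Ph^j$.

There are at most $2l\kappa(\kappa+d+m)$ weights and offsets. If two admissible parameters differ by at most $\epsilon$ in each weight and $\epsilon v$ in each offset, induction over the layers shows that the corresponding elements of $\mathcal G_\kappa$ differ by at most $\sqrt m(l+1)(\kappa+d+1)\epsilon v$. Hence, for any fixed $c>0$, the set $\mathcal G_\kappa$ has a net of radius $cv/(nm)^3$ whose log-cardinality is at most $Cl\kappa(\kappa+d+m)\log[2dlmn]$.

*Step 2: the noise.* For a fixed subspace $V$, the projection of the noise satisfies the standard subgaussian bound $\|\Pi_Vu\|_n\le C\sigma\sqrt{(\dim V+t)/n}$ with probability at least $1-e^{-t}$. We apply it to the full space and to all spaces spanned by two net points, $g_\circ$, and the constants. Let $\omega:=C/C_0$. A union bound and (3) show that, for $C_0$ large and with probability at least $1-1/n$,

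$$\|u\|_n^2\le C\sigma^2m\le\frac{\lambda^2nm}{v^2},\qquad\|\Pi_Vu\|_n\le\zeta_\kappa:=\frac{\omega\lambda}v\sqrt{\kappa(\kappa+d+m)}$$

for all $\kappa\le16nm$ and all of the corresponding spans $V$. We work on this event.

Let $Pg\in R\,\mathcal G_\kappa$, and let either $Pg'\in R\,\mathcal G_\kappa$ or $g'=g_\circ$. Then $g-g'$ lies within distance $2cRv/(nm)^3$ of one of these spans. For $c$ small enough, it follows that

$$|\langle u,g-g'\rangle_n|\le\zeta_\kappa\|g-g'\|_n+\frac{\lambda R}{704\,nm}.\tag{14}$$

*Step 3: a preliminary bound.* Let $T_*:=v\sqrt B/\lambda$, so that $T_*^2\ge(d+m)^{1+q/2}\ge1$. Since $J[\widehat\Theta]\le J[\Theta_\circ]\le2B+2\|u\|_n^2$, we have $T^2\le2T_*^2+2nm$.

If $T_*^2\ge nm$, then $T\le2T_*$ and $\operatorname{err}[\widehat\Theta]\le2J[\widehat\Theta]+2\|u\|_n^2\le10B$, and Theorem 2 finishes the proof.

We can thus assume that $T^2\le4nm$. Let $R:=\Omega[\widehat\Theta]$, and set $\kappa:=N[\widehat\Theta]-l+1$ if $R>0$ and $\kappa:=1$ otherwise. If $R>0$, we normalize $\widehat\Theta$, and Theorem 1 and (12) give $\kappa\le16nm$ and $\mu_{\min}\ge1/(16nm)$. In either case, $Pg_{\widehat\Theta}\in R\,\mathcal G_\kappa$.

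*Step 4: the prediction error.* Write $e:=\operatorname{err}[\widehat\Theta]$. Comparing $\widehat\Theta$ with $\Theta_\circ$ and using (14) gives

$$e+\lambda R\le B+2\langle u,g_{\widehat\Theta}-g_\circ\rangle_n\le B+2\zeta_\kappa(\sqrt e+\sqrt B)+\lambda R/2,$$

and therefore

$$e+\lambda R\le4B+6\zeta_\kappa^2 .\tag{15}$$

If $R=0$, then $\zeta_1^2\le CB$, and we are done.

*Step 5: the size.* Let $s$ and $\Theta'$ be as in Proposition 2 with $\Omega[\Theta']\le(1-s)R$, and set $\Delta:=g_{\Theta'}-g_{\widehat\Theta}$ and $\varrho:=\sqrt e+\zeta_\kappa$. Optimality, (14), and $s\ge1/(176nm)$ yield

$$\lambda Rs\le\|\Delta\|_n^2-2\langle g_*-g_{\widehat\Theta}+u,\Delta\rangle_n\le\|\Delta\|_n^2+2\varrho\|\Delta\|_n+\lambda Rs/2 .$$

Solving for $\|\Delta\|_n$ and using (15) gives

$$\|\Delta\|_n\ge\frac{\lambda Rs}{4\sqrt{\varrho^2+\lambda R}}\ge\frac{\lambda Rs}{15\sqrt{B+\zeta_\kappa^2}} .$$

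Thus (10) holds with $U^2=225\bigl(T_*^2+\omega^2\kappa(\kappa+d+m)\bigr)$. Since $2/\gamma=1+2/q$, Proposition 2 gives

$$\kappa^{1+2/q}\le C_1\bigl(T_*^2+\omega^2\kappa(\kappa+d+m)\bigr)$$

with a constant $C_1$ that does not depend on $C_0$. Young's inequality with the exponents $1+2/q$ and $1+q/2$, together with $q\le2$, shows that

$$\kappa(\kappa+d+m)\le2\kappa^{1+2/q}+T_*^2 .$$

Choose $C_0$ so large that $C_1\omega^2\le1/4$. Then $\kappa^{1+2/q}\le CT_*^2$, which is the claimed size bound. It also follows that $\zeta_\kappa^2\le CB$, so that (15) gives the claimed error bound. ∎

### G. Proof of Proposition 1

Every matrix satisfies $\|Aw\|_1\le\|A\|_{1,1}\|w\|_\infty$. For each sample, we therefore have $\|h^j\|_1\le1$ and $\|g_\Theta\|_\infty\le R$, and the vector that is backpropagated to layer $j+1\le l$ has $\ell_1$-norm at most $2R\|y-g_\Theta\|_\infty\le4R^2$. The minibatch gradient for $\Theta^j$ is an average of outer products of these vectors, so its $\ell_1$-norm is at most $4R^2$.

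Soft-thresholding reduces the absolute value of every surviving entry by $\eta_t\lambda_0$. The projection onto an $\ell_1$-ball is a further soft-thresholding. Hence

$$\|\Theta^j_{t+1}\|_{1,1}\le\|\Theta^j_t\|_{1,1}+4R^2\eta_t-\eta_t\lambda_0\|\Theta^j_{t+1}\|_0 .$$

Summing over $t$ and using $\|\Theta^j_0\|_{1,1}\le1$ proves the claim. ∎

### H. Extensions

Lemma 2 and Proposition 2 do not involve the loss. For global minimizers, balance does not involve it either: multiply the incoming weights and the bias of a node by $t$, divide its outgoing weights by $t$, and differentiate $\Omega$ at $t=1$ to obtain (4). Theorem 2 therefore holds with $T=v\Lambda/\lambda$ for every loss that is $\Lambda$-Lipschitz with respect to $\|\cdot\|_n$. This includes the logistic, cross-entropy, and hinge losses.

The same arguments use the samples only through an $L^2$-norm. Theorem 2 thus also holds for minimizers of the regularized population risk under any distribution with finite second moments.

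## References

- A. Barron and J. Klusowski (2018). Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090.
- X. Chen, F. Xu, and Y. Ye (2010). Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.* 32.
- F. Clarke (1983). *Optimization and Nonsmooth Analysis.* Wiley.
- R. Ge, J. Lee, and T. Ma (2018). Learning one-hidden-layer neural networks with landscape design. *ICLR.*
- N. Golowich, A. Rakhlin, and O. Shamir (2018). Size-independent sample complexity of neural networks. *COLT.*
- M. Hebiri and J. Lederer (2020). Layer sparsity in neural networks. arXiv:2006.15604.
- A. Jacot (2023). Implicit bias of large depth networks: a notion of rank for nonlinear functions. *ICLR.* arXiv:2209.15055.
- A. Jacot, E. Golikov, C. Hongler, and F. Gabriel (2022). Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. *NeurIPS.*
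- J. Lederer (2022). Statistical guarantees for sparse deep learning. arXiv:2212.05427.
- J. Nakhleh and R. Nowak (2025). Global minimizers of $\ell^p$-regularized objectives yield the sparsest ReLU neural networks. arXiv:2505.21791.
- B. Neyshabur, R. Tomioka, and N. Srebro (2015). Norm-based capacity control in neural networks. *COLT.*
- R. Parhi and R. Nowak (2021). Banach space representer theorems for neural networks and ridge splines. *J. Mach. Learn. Res.* 22.
- R. Parhi and R. Nowak (2023). Deep learning meets sparse regularization: a signal processing perspective. arXiv:2301.09554.
- K. Pieper and A. Petrosyan (2022). Nonconvex regularization for sparse neural networks. *Appl. Comput. Harmon. Anal.* 61. arXiv:2004.11515.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle.*
- S. Rosset, G. Swirszcz, N. Srebro, and J. Zhu (2007). $\ell_1$ regularization in infinite dimensional feature spaces. *COLT.*
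- N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever, and R. Salakhutdinov (2014). Dropout: a simple way to prevent neural networks from overfitting. *J. Mach. Learn. Res.* 15.
- M. Taheri, F. Xie, and J. Lederer (2021). Statistical guarantees for regularized neural networks. *Neural Networks* 142. arXiv:2006.00294.
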